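# The Last Checkpoint Is Enough: Faster Self-Play Imitation over Any Convex Reward Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play finetuning can be viewed as a zero-sum game between a language model and a reward player. For this game, Li et al. (2026) prove that the averaged iterates have duality gap $\mathcal O((D+B)R^2/\sqrt K)$ after $K$ rounds, assuming realizability. Here $D$ is a KL radius, $B$ is a Bregman radius of the reward class, and $R$ bounds the rewards. We show that penalizing the variance of the reward under the model gives a gap of at most $8RD/K$. This holds for the last policy and every compact convex reward class, without realizability or dependence on $B$. Adding extrapolation gives $\mathcal O(D\,\mathrm{Rad}_K/K)$, where $\mathrm{Rad}_K\le R$ is the normalized sequential Rademacher complexity of the class. In particular, a class of Bregman radius $B$ admits the last-iterate rate $\mathcal O(RD\sqrt B/K^{3/2})$. Both methods use one reward fit per round, and neither bound hides a logarithm. We also prove lower bounds in terms of total step size and of the number of reward fits.

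## 1 Introduction

Self-play finetuning trains a language model by contrasting expert responses with its own (Chen et al., 2024). Li et al. (2026) identified this procedure with adversarial imitation learning and analyzed it by adding the regrets of the two players.

That analysis gives a $K^{-1/2}$ rate, concerns a mixture of all checkpoints, and assumes realizability. Its authors list the last two points as limitations. They also observe that optimism would give a $1/K$ rate. Optimistic bounds, however, still concern averages and still require a reward class of bounded radius. We therefore ask:

*How fast can the last checkpoint of self-play approach equilibrium, for an arbitrary convex reward class?*

Our starting point is that a variance-penalized reward is an exact best response to a linearization of the *next* policy. Self-play then behaves like a proximal point method. We make three contributions:

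- With a constant step size, the variance penalty makes the imitation error monotone and gives the last-iterate bound $8RD/K$ (Theorem 4.3).
- With extrapolation and a Hellinger trust region, the bound becomes $\mathcal O(D\,\mathrm{Rad}_K/K)$ for every convex class, and $\mathcal O(RD\sqrt B/K^{3/2})$ for classes of radius $B$ (Theorem 4.4).
- The first bound is asymptotically tight within a factor of two for its step size. It is also optimal up to a logarithm among randomized learners using reward fits of polynomially bounded weight (Section 5).

| Method | Reward class | Policy | Duality gap |
|---|---|---|---|
| Li et al. (2026) | radius $B$ | average | $\mathcal O((D+B)R^2/\sqrt K)$ |
| Optimistic mirror descent | radius $B$ | average | $\mathcal O(R\sqrt{DB}/K)$ |
| Theorem 4.3 | any convex | last | $8RD/K$ |
| Theorem 4.4 | radius $B$ | last | $\mathcal O(RD\sqrt B/K^{3/2})$ |
| Theorem 4.4 | any convex | last | $\mathcal O(D\,\mathrm{Rad}_K/K)$ |

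**Table 1: Overview of the guarantees.** All rows concern the unregularized game with exact expectations.

## 2 Related Works

**Self-Play and Adversarial Imitation.** Quadratic reward penalties appear in IQ-Learn (Garg et al., 2021), LS-IQ (Al-Hafez et al., 2023) and the SPIF algorithm of Li et al. (2026). Ours is centered and weighted by the model alone, and its coefficient equals half the policy step size. Zhou et al. (2026) obtain $\widetilde{\mathcal O}(1/K+1/N)$ from $K$ episodes and $N$ demonstrations. They handle sampling and unknown dynamics, which we do not. Their guarantee concerns a mixture policy and a gap with fixed regularization.

**Learning in Games.** Mirror-prox and optimistic mirror descent have $1/K$ rates for averages (Nemirovski, 2004; Rakhlin and Sridharan, 2013). The last iterate of optimistic multiplicative weights has no rate that is uniform over games (Cai et al., 2024).

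The exponent $3/2$ is known in particular geometries. It arises from the acceleration of Monteiro and Svaiter (2013) and from ball oracles (Carmon et al., 2020, 2024), which Contreras et al. (2024) extend using inexact uniformly convex regularizers. Karmarkar et al. (2026) solve $\ell_1$–$\ell_1$ and $\ell_2$–$\ell_1$ matrix games with $\widetilde{\mathcal O}(\epsilon^{-2/3})$ matrix-vector products. Those products are cheaper than reward fits, and we do not improve their count. Our contribution is a single-loop, logarithm-free, last-iterate bound for every convex class, expressed through the complexity of that class.

**Techniques.** Our potential is an inexact form of the proximal point analysis of Güler (1991) and Chen and Teboulle (1993). Stability of the softmax Hessian under bounded perturbations underlies box-constrained Newton methods (Cohen et al., 2017; Karimireddy et al., 2018). Laude (2026) combines Newton steps with Bregman proximal path-following. Constructing a regularizer from martingales goes back to Pisier (1975) and Srebro et al. (2011). Our construction averages the relaxations of Rakhlin et al. (2012).

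## 3 Preliminaries

**Notation.** Prompts $x\sim\rho$ and responses $y$ range over finite sets $\mathcal X$ and $\mathcal Y$. For a function $h$ and a possibly signed kernel $m$, let

$$\langle h,m\rangle=\mathbb E_x\sum_y h(x,y)m(y|x),\qquad \|m\|_1=\mathbb E_x\sum_y|m(y|x)|.$$

The quantities $\mathrm{KL}(p\|q)$, $\mathrm{Var}_p(h)$ and $H^2(p,q)=\sum_y(\sqrt p-\sqrt q)^2$ are computed for each prompt and then averaged over $\rho$. Recall that $H^2(p,q)\le\min\{2,\mathrm{KL}(p\|q)\}$. We write $p[h]$ for the policy proportional to $p(y|x)e^{h(x,y)}$.

**The imitation game.** Given an expert $\pi^\star$, the payoff is $J(\pi,r)=\langle r,\pi^\star-\pi\rangle$.

**Assumption 3.1.** The class $\mathcal R\subseteq[-R,R]^{\mathcal X\times\mathcal Y}$ is compact, convex and has more than one element. The policy $\pi^{\rm ref}$ has full support, and $\mathrm{KL}(u\|\pi^{\rm ref})\le D$ for all $u$ in the nonempty comparator class $\Pi$.

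Nothing is assumed about $\pi^\star$. Li et al. (2026) state their theorem with $D=\max_{u\in\Pi}\mathrm{KL}(\pi^\star\|u)$. Their telescoping step uses $D$ as a bound on $\mathrm{KL}(u\|\pi^{\rm ref})$, so we adopt that meaning (see also Remark 4.6).

**Definition 3.2.** The imitation error and the duality gap are

$$\mathrm{Err}(\pi)=\max_{r\in\mathcal R}J(\pi,r),\qquad \mathrm{DualGap}(\pi,r)=\mathrm{Err}(\pi)-\inf_{u\in\Pi}J(u,r).$$

**Size of the reward class.** We say that $\mathcal R$ has *radius $B$* if some continuous $f:\mathcal R\to[0,BR^2]$ is $1$-strongly convex in $\|\cdot\|_\infty$. This is the usual condition for mirror descent against $\ell_1$-bounded gradients, with $f$ the Bregman divergence from a fixed center. The normalized sequential Rademacher complexity (Rakhlin et al., 2015) is

$$\mathrm{Rad}_K=\max_{z_1,\dots,z_K}\ \mathbb E\max_{r\in\mathcal R}\frac1K\sum_{k=1}^K\sigma_k\,r\big(z_k(\sigma_1,\dots,\sigma_{k-1})\big).$$

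Here the $\sigma_k$ are independent uniform signs, and each $z_k$ maps the earlier signs to $\mathcal X\times\mathcal Y$.

## 4 A Proximal View of Self-Play

### 4.1 A Variance-Regularized Formulation

We keep the closed-form KL-regularized policy update of Li et al. (2026), with $\eta_k$ in place of their $1/\beta$, and change the reward fit.

> **Algorithm 1: Variance-Regularized Self-Play**
>
> Set $\pi^1=\pi^{\rm ref}$ and fix a lower semicontinuous convex $\omega:\mathcal R\to\mathbb R$. For $k=1,\dots,K$:
>
> 1. Choose a prediction $b^k$, a step size $\eta_k>0$ and a weight $\mu_k\ge0$. Set $\hat\pi^k=\pi^k[\eta_kb^k]$.
> 2. Fit $\displaystyle r^k\in\operatorname*{argmax}_{r\in\mathcal R}\Big\{J(\hat\pi^k,r)-\frac{\eta_k}2\mathrm{Var}_{\hat\pi^k}(r-b^k)-\mu_k\omega(r)\Big\}$.
> 3. Update $\pi^{k+1}=\pi^k[\eta_kr^k]$.
>
> Return $\pi^{K+1}$.

The variance is half the expected squared difference between two independent responses to the same prompt, so it is a least-squares penalty. The **plain schedule** is

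$$b^k=0,\qquad \omega=0,\qquad \mu_k=0,\qquad \eta_k=\frac1{8R}.$$

It is an instance of the general self-play algorithm of Li et al. (2026), with a variance regularizer and no Bregman term.

Let $T_k=\sum_{j\le k}\eta_j$ and $\bar r=T_K^{-1}\sum_{k=1}^K\eta_kr^k\in\mathcal R$. Up to a function of the prompt, which does not affect $J$, we have

$$\bar r=T_K^{-1}\log(\pi^{K+1}/\pi^{\rm ref}).$$

Thus $\bar r$ is the implicit reward of the last checkpoint.

### 4.2 An Extrapolated Schedule

Larger steps are possible when consecutive rewards are close. To keep them close, we need the regularizer to be curved only above one scale.

**Definition 4.1.** Fix $K$ and $\alpha>0$. An *$\alpha$-stabilizer* is a lower semicontinuous convex function $\omega:\mathcal R\to[-\alpha K,0]$ such that, for all $r,r'\in\mathcal R$,

$$\frac{\omega(r)+\omega(r')}2-\omega\Big(\frac{r+r'}2\Big)\ge\frac{\|r-r'\|_\infty-\alpha}2.\tag{1}$$

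**Proposition 4.2.**

(a) *The zero function is a $2R$-stabilizer.*

(b) *If $\mathcal R$ has radius $B$, then $(f-BR^2)/\alpha$ is an $\alpha$-stabilizer for $\alpha=R\sqrt{B/K}$.*

(c) *Every $\mathcal R$ has a $2\,\mathrm{Rad}_K$-stabilizer, depending only on $\mathcal R$ and $K$.*

Given an $\alpha$-stabilizer $\omega$ and $D\ge1$, the **extrapolated schedule** sets

$$\tau_k=\frac{1000D}{k^2},\qquad \mu_k=16\tau_k,\qquad \gamma=\frac1{32000\,\alpha K^2}.$$

It starts with one additional fit, $r^0\in\operatorname{argmax}_{r\in\mathcal R}\{J(\pi^1,r)-\mu_1\omega(r)\}$, and then uses

$$b^k=r^{k-1},\qquad \eta_k=\max\big\{\eta\in[0,\gamma k^2]:\ H^2(\pi^k,\pi^k[\eta r^{k-1}])\le\tau_k\big\}.\tag{2}$$

By continuity, $\eta_k>0$, and the Hellinger constraint holds with equality whenever $\eta_k<\gamma k^2$. Choosing $\eta_k$ requires neither expert data nor a reward fit.

### 4.3 A Last-Iterate Analysis

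Both theorems hold under Assumption 3.1 and are proved in Appendix A.

**Theorem 4.3.** *Under the plain schedule, $\mathrm{Err}(\pi^k)$ is nonincreasing in $k$. For every $K\ge1$ and every policy $u$,*

$$\mathrm{Err}(\pi^{K+1})-J(u,\bar r)\le\frac{8R\,\mathrm{KL}(u\|\pi^{\rm ref})}K.$$

*In particular, $\mathrm{DualGap}(\pi^{K+1},\bar r)\le 8RD/K$.*

**Theorem 4.4.** *There is an absolute constant $C$ such that, for $D\ge1$ and any $\alpha$-stabilizer, the extrapolated schedule satisfies*

$$\mathrm{DualGap}(\pi^{K+1},\bar r)\le\frac{CD\alpha}K.$$

*The stabilizers of Proposition 4.2(b) and (c) therefore give, respectively,*

$$\mathrm{DualGap}(\pi^{K+1},\bar r)\le\frac{CRD\sqrt B}{K^{3/2}}\qquad\text{and}\qquad \mathrm{DualGap}(\pi^{K+1},\bar r)\le\frac{2CD\,\mathrm{Rad}_K}K.$$

**Remark 4.5.** Up to constants, $\mathrm{Rad}_K$ is the minimax average regret over $\mathcal R$ against $\ell_1$-bounded linear losses (Rakhlin et al., 2015). An analysis that adds worst-case regrets pays this quantity in full, whereas Theorem 4.4 multiplies it by $D/K$. For the convex hull of $N$ arbitrary rewards, $\mathrm{Rad}_K\le R\sqrt{2\log N/K}$, so the gap is $\mathcal O(RD\sqrt{\log N}/K^{3/2})$. More generally, $\mathrm{Rad}_K=\mathcal O(K^{-s})$ gives a gap of $\mathcal O(DK^{-1-s})$.

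**Remark 4.6.** Since $J(u,\bar r)\le\mathrm{Err}(u)$, both theorems bound the excess error $\mathrm{Err}(\pi^{K+1})-\inf_{u\in\Pi}\mathrm{Err}(u)$ under misspecification. Taking $u=\pi^\star$ in Theorem 4.3 gives $\mathrm{Err}(\pi^{K+1})\le8R\,\mathrm{KL}(\pi^\star\|\pi^{\rm ref})/K$. When $\pi^{\rm ref}\in\Pi$, this divergence is at most the constant $D$ as Li et al. (2026) state it.

**Remark 4.7.** The proofs use only the linearity of $r\mapsto\langle r,\pi^\star\rangle$. If this term is replaced by an empirical average with error at most $\epsilon$ uniformly over $\mathcal R$, both gap bounds hold with an additional $2\epsilon$.

## 5 Lower Bounds

We first show that a small gap requires a large total step size, however the rewards are chosen.

**Proposition 5.1.** *For all $D,R,T>0$, there is an instance with one prompt, two responses, radius $B=1/2$ and $\pi^\star\in\Pi$ such that the following holds. If $\pi$ is any mixture of policies $\pi^{\rm ref}[h]$ with $\|h\|_\infty\le RT$, then for every $r\in\mathcal R$,*

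$$\mathrm{DualGap}(\pi,r)\ge R\min\Big\{1,\frac D{2RT+1}\Big\}.$$

For the plain schedule, this is $\min\{R,4RD/(K+4)\}$. For the choice $\beta=\sqrt K/D$ of Li et al. (2026), it is of order $K^{-1/2}$. No exponential-weights method with bounded step sizes, optimistic or otherwise, can beat the order $1/K$.

Next we allow arbitrary output policies. Consider one prompt and a learner that accesses $(\mathcal R,\pi^\star)$ only through *fits of weight $G$*. In such a fit, it chooses weights $q\ge0$ with $\sum_yq(y)\le G$ and a function $\Psi$ on $[-R,R]^{\mathcal Y}$ satisfying

$$|\Psi(r)-\Psi(r')|\le\sum_yq(y)|r(y)-r'(y)|.$$

It receives the lexicographically first maximizer of $\langle r,\pi^\star\rangle-\Psi(r)$ over $\mathcal R$. When $\omega=0$, Step 2 under either schedule has this form with $q=(1+4\eta_kR)\hat\pi^k$.

**Theorem 5.2.** *Let $G\ge1$, $N=K+1$, $L\in\{1,\dots,N\}$ and $n=\lceil32GN^4\rceil$. For every randomized learner making $K$ fits of weight $G$, there is an instance with $\Pi$ the set of all policies and $D=L\log(Nn)$ on which, with probability at least $1/2$, the output satisfies*

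$$\mathrm{DualGap}(\pi,r)\ge\mathrm{Err}(\pi)\ge\frac{RD}{6N\log(Nn)}.$$

**Remark 5.3.** For $G$ polynomial in $K$, this matches Theorem 4.3 in $R$, $D$ and $K$ up to a factor $\mathcal O(\log K)$. It likewise matches Theorem 4.4 with the zero stabilizer. It does not show that $D\,\mathrm{Rad}_K/K$ is optimal for each individual class, and it does not cover penalties weighted by the expert.

## 6 Conclusion

Matching a variance penalty to the policy step size turns self-play imitation into an approximate proximal point method. The last checkpoint then has duality gap at most $8RD/K$ for any convex reward class, without realizability. Extrapolation replaces the reward range in this bound by the sequential Rademacher complexity of the class, up to a constant.

## Limitations

Like the analysis we build on, ours uses exact model expectations, exact reward fits and the closed-form policy update, whose iterates may leave $\Pi$. The stabilizer in Proposition 4.2(c) need not be efficiently computable, although those in (a) and (b) are explicit. Our proof gives $C=1.28\times10^7$, and we have not optimized this constant. We report no experiments.

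## A Proof of Theorems 4.3 and 4.4

Set $\mu_0=\mu_1$ and $T_0=0$. Define

$$\ell_k(p,r)=J(p,r)-\mu_k\omega(r),\qquad g_k=\max_{r\in\mathcal R}\ell_k(\pi^{k+1},r),$$

$$\varepsilon_k=g_k-\ell_k(\pi^{k+1},r^k),\qquad \kappa_k=\mathrm{KL}(\pi^{k+1}\|\pi^k).$$

Thus $\varepsilon_k$ measures how far $r^k$ is from a best response to the next policy.

Let $h^k=\eta_k(r^k-b^k)$, so that $\pi^{k+1}=\hat\pi^k[h^k]$. Let $\bar h^k$ be $h^k$ minus its mean under $\hat\pi^k$ at each prompt. Finally, define

$$\tilde\pi^k=\hat\pi^k\cdot(1+\bar h^k),\qquad V_k=\mathrm{Var}_{\hat\pi^k}(h^k),\qquad \xi_k=\|\pi^{k+1}-\tilde\pi^k\|_1.$$

### A.1 Key Lemmas

**Lemma A.1 (Potential).** *Suppose that $-\Omega\le\omega\le0$ and that $\mu_k$ is nonincreasing. Then*

$$g_k\le g_{k-1}-(\kappa_k/\eta_k-\varepsilon_k),\tag{3}$$

*and every policy $u$ satisfies*

$$T_K\big[\mathrm{Err}(\pi^{K+1})-J(u,\bar r)\big]+\sum_{k=1}^KT_k\Big(\frac{\kappa_k}{\eta_k}-\varepsilon_k\Big)\le\mathrm{KL}(u\|\pi^{\rm ref})+\Omega\sum_{k=1}^K\eta_k\mu_k.\tag{4}$$

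*Proof.* The functions $\eta_kr^k$ and $\log(\pi^{k+1}/\pi^k)$ differ by a function of $x$. Hence

$$\eta_k\langle r^k,u-\pi^{k+1}\rangle=\mathrm{KL}(u\|\pi^k)-\mathrm{KL}(u\|\pi^{k+1})-\kappa_k.$$

Equivalently,

$$\eta_kg_k=\eta_k\ell_k(u,r^k)+\mathrm{KL}(u\|\pi^k)-\mathrm{KL}(u\|\pi^{k+1})-\eta_k(\kappa_k/\eta_k-\varepsilon_k).\tag{5}$$

Take $u=\pi^k$ and use $\ell_k(\pi^k,r^k)\le\ell_{k-1}(\pi^k,r^k)\le g_{k-1}$. This gives (3).

For general $u$, add $T_{k-1}$ times (3) to (5) and sum over $k$:

$$T_Kg_K+\sum_kT_k(\kappa_k/\eta_k-\varepsilon_k)\le\sum_k\eta_k\ell_k(u,r^k)+\mathrm{KL}(u\|\pi^{\rm ref}).$$

Now (4) follows from $g_K\ge\mathrm{Err}(\pi^{K+1})$ and $\ell_k(u,r^k)\le J(u,r^k)+\mu_k\Omega$. ∎

**Lemma A.2 (Linearized Best Response).** *The reward $r^k$ maximizes $\ell_k(\tilde\pi^k,\cdot)$ over $\mathcal R$, and $\varepsilon_k\le2R\xi_k$. If $\omega$ is an $\alpha$-stabilizer, then also*

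$$\ell_k(\tilde\pi^k,r)\le\ell_k(\tilde\pi^k,r^k)-\mu_k(\|r-r^k\|_\infty-\alpha)\qquad\text{for all }r\in\mathcal R,\tag{6}$$

*and $\xi_k\le\mu_k$ implies $\varepsilon_k\le\alpha\mu_k$.*

*Proof.* Let $v=r-r^k$, and compare $r^k$ with $r^k+tv$ in Step 2, for $t\in(0,1]$. The variance penalty changes by $t\langle v,\hat\pi^k\bar h^k\rangle+O(t^2)$. By convexity, $\omega$ changes by at most $t(\omega(r)-\omega(r^k))$. Dividing by $t$ and letting $t\downarrow0$ gives

$$J(\tilde\pi^k,v)-\mu_k\big(\omega(r)-\omega(r^k)\big)\le0,$$

which is the first claim. Comparing $r^k$ with $(r+r^k)/2$ in $\ell_k(\tilde\pi^k,\cdot)$ and using (1) gives (6). Both bounds on $\varepsilon_k$ then follow from

$$\ell_k(\pi^{k+1},r)-\ell_k(\pi^{k+1},r^k)\le\ell_k(\tilde\pi^k,r)-\ell_k(\tilde\pi^k,r^k)+\|r-r^k\|_\infty\,\xi_k.\qquad∎$$

**Lemma A.3 (Stability).** *Under the extrapolated schedule, $\|h^k\|_\infty\le1/4$ and $\varepsilon_k\le\alpha\mu_k$ for $1\le k\le K$.*

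*Proof.* The choice of $r^0$ gives $\varepsilon_0=0$. Assume inductively that $\varepsilon_{k-1}\le\alpha\mu_{k-1}$. Write $\delta=r^k-r^{k-1}$ and $w=\omega(r^k)-\omega(r^{k-1})\le\alpha K$. By (6) and the definition of $\varepsilon_{k-1}$,

$$\mu_k(\|\delta\|_\infty-\alpha)\le J(\tilde\pi^k,\delta)-\mu_kw,\qquad J(\pi^k,\delta)-\mu_{k-1}w\le\alpha\mu_{k-1}.$$

Adding these inequalities gives

$$\mu_k\|\delta\|_\infty\le\langle\delta,\pi^k-\tilde\pi^k\rangle+\alpha\big[\mu_k+\mu_{k-1}+K(\mu_{k-1}-\mu_k)\big].\tag{7}$$

The schedule satisfies

$$\mu_{k-1}\le4\mu_k,\qquad \mu_{k-1}-\mu_k\le\frac{6\mu_k}k,\qquad \eta_k\alpha\le\frac{k^2}{32000K^2}.$$

So $\eta_k$ times the last term of (7) is at most $11\mu_k/32000\le\tau_k$. Put $s=\|h^k\|_\infty$ and multiply (7) by $\eta_k$. Since $\langle h^k,\tilde\pi^k-\hat\pi^k\rangle=V_k$, we obtain

$$16\tau_ks+V_k\le\langle\bar h^k,\pi^k-\hat\pi^k\rangle+\tau_k.\tag{8}$$

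Now use the identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ with $p=\pi^k$ and $q=\hat\pi^k$. By Cauchy–Schwarz, $|\bar h^k|\le2s$ and (2),

$$\langle\bar h^k,\pi^k-\hat\pi^k\rangle\le2\sqrt{V_k\tau_k}+2s\tau_k\le\tfrac12V_k+2\tau_k+2s\tau_k.$$

Substituting into (8) gives $14\tau_ks+V_k/2\le3\tau_k$. Hence $s\le1/4$ and $V_k\le6\tau_k$. Lemma A.4(a) below gives $\xi_k\le6e^{1/2}\tau_k\le\mu_k$, and Lemma A.2 closes the induction. ∎

### A.2 Supporting Lemmas

We state these lemmas for one prompt. Their conclusions are preserved by averaging over $\rho$.

**Lemma A.4 (Bounded Tilts).** *If $\max h-\min h\le a$, then*

(a) $\|p[h]-p\cdot(1+h-\mathbb E_ph)\|_1\le e^a\,\mathrm{Var}_p(h)$;

(b) $\mathrm{Var}_p(h)\le2e^a\,\mathrm{KL}(p[h]\|p)$;

(c) $H^2(p,p[h])\le\frac14e^a\,\mathrm{Var}_{p[h]}(h)$.

*Proof.* Let $p_t=p[th]$ and $v(t)=\mathrm{Var}_{p_t}(h)=\min_c\mathbb E_{p_t}(h-c)^2$. For $s,t\in[0,1]$ we have $p_t\le e^ap_s$, so $v(t)\le e^av(s)$. Differentiation gives

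$$\dot p_t=p_t\,(h-\mathbb E_{p_t}h),\qquad \ddot p_t=p_t\big((h-\mathbb E_{p_t}h)^2-v(t)\big).$$

Thus $\|\ddot p_t\|_1\le2v(t)$, and Taylor's formula with integral remainder gives (a). Part (b) follows from $\mathrm{KL}(p_1\|p)=\int_0^1t\,v(t)\,dt$. Part (c) follows by integrating $\|\partial_t\sqrt{p_t}\|_2=\frac12\sqrt{v(t)}$. ∎

The next lemma shows that a long extrapolation forces real movement in the current or the preceding round. It needs no bound on $b$.

**Lemma A.5 (Extrapolation).** *Let $p=p^-[b]$, $\hat p=p[\theta b]$ and $p^+=\hat p[h]$, where $0<\theta\le4$ and $\|h\|_\infty\le1/4$. Then*

$$H^2(p,\hat p)\le25\big(\mathrm{KL}(p^+\|p)+\theta\,\mathrm{KL}(p\|p^-)\big).$$

*Proof.* Write $d=H(p,p^+)$, $\kappa=\mathrm{KL}(p\|p^-)$, $z=\log(p/p^-)$ and $z^+=\log(p^+/p)$. Then $h=z^+-\theta z+\text{const}$.

Let $m(t)=\min\{1,|t|\}$, which is even and subadditive. Since $|h(y)-h(y')|\le1$,

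$$|h(y)-h(y')|\le m(z^+(y))+m(z^+(y'))+m(\theta z(y))+m(\theta z(y')).$$

Draw $y,y'$ independently from $p$. The identity $\mathrm{Var}_p(h)=\frac12\mathbb E(h(y)-h(y'))^2$ and Minkowski's inequality give

$$\sqrt{\mathrm{Var}_p(h)}\le\sqrt2\,\big(\|m(z^+)\|_{L^2(p)}+\|m(\theta z)\|_{L^2(p)}\big).$$

We use two elementary inequalities, both tight at $|t|=1$ for one sign of $t$:

$$m(t)\le\frac{|e^{t/2}-1|}{1-e^{-1/2}},\qquad \min\{t^2,|t|\}\le e\,(e^{-t}-1+t).$$

The first gives $\|m(z^+)\|_{L^2(p)}\le2.55\,d$. Also $m(\theta t)^2\le4\theta\min\{t^2,|t|\}$ and $\mathbb E_p[e^{-z}-1+z]=\kappa$, so the second gives $\|m(\theta z)\|^2_{L^2(p)}\le4e\theta\kappa$. Therefore

$$\sqrt{\mathrm{Var}_p(h)}\le3.61\,d+4.67\sqrt{\theta\kappa}.$$

Since $|h-\mathbb E_ph|\le1/2$,

$$\sqrt{\mathrm{Var}_{p^+}(h)}\le\big\|\sqrt{p^+}\,(h-\mathbb E_ph)\big\|_2\le\sqrt{\mathrm{Var}_p(h)}+d/2.$$

Lemma A.4(c) gives $H(\hat p,p^+)\le0.65\sqrt{\mathrm{Var}_{p^+}(h)}$. By the triangle inequality,

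$$H(p,\hat p)\le3.7\,d+3.1\sqrt{\theta\kappa}.$$

The claim follows from Cauchy–Schwarz, $3.7^2+3.1^2<25$ and $d^2\le\mathrm{KL}(p^+\|p)$. ∎

### A.3 Detailed Proof

*Proof of Theorem 4.3.* Here $\hat\pi^k=\pi^k$ and $\|h^k\|_\infty\le1/8$. Lemma A.2 and Lemma A.4(a,b) with $a=1/4$ give

$$\varepsilon_k\le2R\xi_k\le2Re^{1/4}V_k\le4Re^{1/2}\kappa_k\le8R\kappa_k=\kappa_k/\eta_k.$$

Since $g_k=\mathrm{Err}(\pi^{k+1})$, monotonicity follows from (3). The bound follows from (4) with $\Omega=0$ and $T_K=K/(8R)$. ∎

*Proof of Theorem 4.4.* Fix $u\in\Pi$ and let $\Delta=\mathrm{Err}(\pi^{K+1})-J(u,\bar r)$. We may assume $\Delta>0$.

**Step 1: the total movement is bounded.** Since $\eta_k\le\gamma k^2$, we have $T_k\le\gamma k^3$. With Lemma A.3, this gives

$$\alpha K\sum_k\eta_k\mu_k\le16000D\gamma\alpha K^2=\frac D2,\qquad \sum_kT_k\varepsilon_k\le16000D\gamma\alpha\sum_kk\le\frac D2.$$

Applying (4) with $\Omega=\alpha K$ yields

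$$T_K\Delta+P\le2D,\qquad\text{where } P=\sum_{k=1}^K\frac{T_k\kappa_k}{\eta_k}.\tag{9}$$

In particular, $P\le2D$. It remains to bound $T_K$ from below.

**Step 2: short steps are paid for by movement.** Define

$$\mathcal S=\{k\le K:\eta_k<\gamma k^2\},\qquad a_k=\frac{T_k}{k^2\eta_k},\qquad A=\sum_{k\in\mathcal S}a_k.$$

Since $H^2\le2\le\tau_1$, we have $1\notin\mathcal S$. We split $\mathcal S$ into two cases.

Suppose $k\in\mathcal S$ and $\eta_k\le4\eta_{k-1}$. Then $H^2(\pi^k,\hat\pi^k)=\tau_k$ and $T_k\le5T_{k-1}$. By Lemma A.3, we may apply Lemma A.5 with $b=\eta_{k-1}r^{k-1}$ and $\theta=\eta_k/\eta_{k-1}$. It gives

$$1000D\,a_k=\frac{T_k\tau_k}{\eta_k}\le25\,\frac{T_k\kappa_k}{\eta_k}+125\,\frac{T_{k-1}\kappa_{k-1}}{\eta_{k-1}}.$$

These indices contribute at most $150P/(1000D)\le0.3$ to $A$.

Suppose instead that $k\in\mathcal S$ and $\eta_k>4\eta_{k-1}$. Then $\eta_{k-1}<\gamma k^2/4\le\gamma(k-1)^2$, so $k-1\in\mathcal S$ and $k\ge3$. Moreover,

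$$a_k=\frac1{k^2}+\frac{T_{k-1}}{k^2\eta_k}\le\frac1{k^2}+\frac{a_{k-1}}4.$$

These indices contribute at most $\sum_{k\ge3}k^{-2}+A/4\le0.4+A/4$.

Together, the two cases give $\frac34A\le0.7$, that is, $\frac94A\le2.1$.

**Step 3: the total step size is large.** Let $j\le K$ be the last index with $T_j\ge\gamma j^3/3$. It exists because $T_1=\gamma$. Consider $j<k\le K$.

If $k\notin\mathcal S$, then $\eta_k/T_k=\gamma k^2/T_k\ge3/k$. If $k\in\mathcal S$, the AM–GM inequality gives

$$\frac{\eta_k}{T_k}=\frac1{k^2a_k}\ge\frac3k-\frac94a_k.$$

Since $\log(T_k/T_{k-1})\ge\eta_k/T_k$, summing gives

$$\log\frac{T_K}{T_j}\ge\sum_{k=j+1}^K\frac3k-\frac94A\ge3\log\frac{K+1}{j+1}-2.1.$$

Using $j/(j+1)\ge1/2$, we obtain $T_K\ge\gamma K^3e^{-2.1}/24\ge\gamma K^3/200$. By (9),

$$\Delta\le\frac{400D}{\gamma K^3}=1.28\times10^7\cdot\frac{D\alpha}K.$$

Taking the supremum over $u\in\Pi$ completes the proof. ∎

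## B Proof of Proposition 4.2

*Proof.* Part (a) follows from $\|r-r'\|_\infty\le2R$.

For (b), the function takes values in $[-BR^2/\alpha,0]=[-\alpha K,0]$. Let $t=\|r-r'\|_\infty$. By strong convexity, the left side of (1) is at least $t^2/(8\alpha)$. This is at least $(t-\alpha)/2$, because $(t-2\alpha)^2\ge0$.

For (c), let $r\cdot m$ be the unweighted inner product on $\mathbb R^{\mathcal X\times\mathcal Y}$, and let $\mathbf 1_z$ be the coordinate vector at $z$. Define

$$\Phi_0(m)=\max_{r\in\mathcal R}r\cdot m,\qquad \Phi_{n+1}(m)=\max_z\frac{\Phi_n(m+\mathbf 1_z)+\Phi_n(m-\mathbf 1_z)}2.$$

Each $\Phi_n$ is convex, so $\Phi_{n+1}\ge\Phi_n$. Unrolling the recursion gives

$$\Phi_K(m)=\max_{z_1,\dots,z_K}\mathbb E\,\Phi_0\Big(m+\sum_{k=1}^K\sigma_k\mathbf 1_{z_k(\sigma_1,\dots,\sigma_{k-1})}\Big)\le\Phi_0(m)+K\,\mathrm{Rad}_K,$$

where the inequality uses subadditivity of $\Phi_0$. Also $K\,\mathrm{Rad}_K=\Phi_K(0)\ge\Phi_1(0)>0$, since $\mathcal R$ is not a singleton.

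Put $\Phi=\frac1K\sum_{n=0}^{K-1}\Phi_n$. Then $\Phi_0\le\Phi\le\Phi_0+K\,\mathrm{Rad}_K$. By telescoping, for all $m$ and $z$,

$$\frac{\Phi(m+\mathbf 1_z)+\Phi(m-\mathbf 1_z)}2\le\Phi(m)+\frac{\Phi_K(m)-\Phi_0(m)}K\le\Phi(m)+\mathrm{Rad}_K.\tag{10}$$

Define $\omega(r)=\sup_m\{r\cdot m-\Phi(m)\}$, which is convex and lower semicontinuous. For $r\in\mathcal R$, the bound $\Phi\ge\Phi_0$ gives $\omega(r)\le0$, and the choice $m=0$ gives $\omega(r)\ge-K\,\mathrm{Rad}_K$.

Now test $\omega(r)$ at $m+\mathbf 1_z$ and $\omega(r')$ at $m-\mathbf 1_z$. By (10),

$$\frac{\omega(r)+\omega(r')}2\ge\frac{r+r'}2\cdot m-\Phi(m)+\frac{r(z)-r'(z)}2-\mathrm{Rad}_K.$$

Take the supremum over $m$ and $z$, exchanging $r$ and $r'$ if necessary. This gives (1) with $\alpha=2\,\mathrm{Rad}_K$. ∎

## C Proof of Proposition 5.1

*Proof.* Let $\mathcal Y=\{1,2\}$ and $\mathcal R=\{(w,-w):|w|\le R\}$. The function $f=w^2/2$ shows that this class has radius $1/2$. Set

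$$\pi^\star(1)=p=\min\Big\{1,\frac D{2RT+1}\Big\},\qquad \pi^{\rm ref}(1)=\frac p2e^{-2RT},$$

and let $\Pi=\{u:\mathrm{KL}(u\|\pi^{\rm ref})\le D\}$. Since $\mathrm{KL}(\pi^\star\|\pi^{\rm ref})\le p(2RT+\log2)\le D$, we have $\pi^\star\in\Pi$. Consequently $\mathrm{DualGap}(\pi,r)\ge\mathrm{Err}(\pi)$.

Every policy in the statement satisfies $\pi(1)\le e^{2RT}\pi^{\rm ref}(1)=p/2$. Thus $\mathrm{Err}(\pi)\ge2R(p-\pi(1))\ge Rp$. ∎

## D Proof of Theorem 5.2

*Proof.* We use a randomized form of the staggered-maximum construction of Nemirovski and Yudin (1983).

**The instance.** Responses are strings of length $L$ over the vocabulary $[N]\times[n]$, and $\pi^{\rm ref}$ is uniform. Every policy then has KL divergence at most $L\log(Nn)=D$ from $\pi^{\rm ref}$.

Assign each $i\in[N]$ a position $j(i)\in[L]$, with at most $\lceil N/L\rceil\le2N/L$ indices per position. Draw $z_1,\dots,z_N$ independently and uniformly from $[n]$, and set

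$$S_i=\{y:y_{j(i)}=(i,z_i)\},\qquad \mathcal R_k=\mathrm{conv}\{0,R\mathbf 1_{S_1},\dots,R\mathbf 1_{S_k}\},\qquad \mathcal R=\mathcal R_N.$$

Let $\nu=L/(4N^2)$. Choose an expert with independent positions such that $\pi^\star(S_i)=\nu(2N-i)$. This is possible because each prescribed probability is at most $L/(2N)$, so those at any one position sum to at most one. The remaining mass goes to unused tokens.

**A simulated run.** Run the learner while answering its $k$-th fit over $\mathcal R_k$ instead of $\mathcal R$. Let $q_k$ be the weights of that fit, and let $q_N$ be the output policy.

Each $q_k$ depends only on $z_1,\dots,z_{k-1}$ and the learner's randomness. The $n$ possible choices of $S_i$ are disjoint, so $\mathbb E\,q_k(S_i)\le G/n$ for $i\ge k$. By Markov's inequality and a union bound, the event

$$q_k(S_i)\le\nu/4\qquad\text{for all }1\le k\le i\le N\tag{11}$$

fails with probability at most $4GN^2/(n\nu)\le16GN^4/n\le1/2$.

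**The true run agrees with it.** Assume (11), and consider the $k$-th simulated fit. Suppose a reward in $\mathcal R$ puts a coefficient $a>0$ on $R\mathbf 1_{S_i}$ for some $i>k$. Moving this coefficient to $R\mathbf 1_{S_k}$ increases $\langle r,\pi^\star\rangle$ by at least $aR\nu$ and changes $\Psi$ by at most $aR\nu/2$. Such a reward is therefore not a maximizer.

Hence the maximizers over $\mathcal R$ and over $\mathcal R_k$ coincide. By induction on $k$, the true and simulated runs are identical. Their common output satisfies

$$\mathrm{Err}(\pi)\ge R\big(\pi^\star(S_N)-\pi(S_N)\big)\ge R\nu\Big(N-\frac14\Big)\ge\frac{RL}{6N}.$$

Averaging over $z_1,\dots,z_N$ gives a fixed instance on which this holds with probability at least $1/2$. Finally, $\pi^\star\in\Pi$ implies $\mathrm{DualGap}(\pi,r)\ge\mathrm{Err}(\pi)$. ∎
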